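# Exactly Optimal Protection Levels in Finite Time from Sales Data Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study seat allocation on a single flight leg with $n$ fare classes when the integer demands have unknown distributions and only sales are recorded. The method of Kunnumkal and Topaloglu (2007) eventually uses optimal protection levels, but it must observe the first rejected customer, and their analysis does not bound the time that this takes. We propose a method that uses only sales. With probability $1-\delta$, it uses exactly optimal protection levels on every flight after $\tilde O(\Delta^{-2}+n\Delta^{-1})$ flights. Here $\Delta$ is the smallest nonzero normalized difference between a fare and the corresponding marginal seat values. The method does not know $\Delta$, allows ties, and depends on the capacity only through a logarithm. Order $\Delta^{-2}$ flights are necessary even without censoring. We also characterize the instances on which the failure probability can be reduced to zero.

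## 1 Introduction

An airline sells $c$ seats to $n$ fare classes that book in increasing order of fare. When the demand distributions are known, a dynamic program yields an optimal policy that protects a fixed number of seats from each class. When they are unknown, these protection levels must be learned over repeated flights. The levels in use then determine what is learned, because a class that reaches its booking limit hides the rest of its demand.

The closest work to ours is Kunnumkal and Topaloglu (2007). Their Proposition 5 shows that a stochastic approximation method converges to the optimal levels with probability one (w.p.1). Since the levels are integers, the resulting policy is exactly optimal after finitely many flights. This result has no rate, and it requires knowing whether demand strictly exceeded the booking limit. With sales alone, their Corollary 8 only places the level of class $j$ within $n-j$ seats of an optimal one. The randomized method of van Ryzin and McGill (2000) converges using sales alone, but it keeps applying suboptimal levels.

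We determine how fast, and on which instances, exact optimality can be reached from sales alone.

1. On every instance, with probability $1-\delta$, all flights after the first $\tilde O(\Delta^{-2}+n\Delta^{-1})$ use optimal levels (Proposition 4). If the optimal levels of different classes are distinct, then $n\Delta\le2$. The bound then matches the lower bound for *uncensored* demands up to logarithmic factors (Proposition 5).
2. For methods that never become stuck on suboptimal policies, the choice $\delta=0$ is possible precisely on the instances that we call self-certifying. One method becomes permanently optimal in finite expected time on all of these instances. On the others, it has $O(\log T)$ suboptimal flights among the first $T$ in expectation, which is the best possible order (Propositions 7 and 8).
3. Given the extra observation assumed by Kunnumkal and Topaloglu, this method becomes permanently optimal in finite expected time on every instance (Corollary 9).

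A simple way to undo censoring is to open the whole cabin to one class per flight. This multiplies the number of flights by $n$, and the experiments never become optimal. Our method learns about all classes on the same flights, and its experiments themselves turn into optimal policies.

Our results have limitations. The methods work with batches of flights, and the universal constants in our analysis are large. We do not know whether the term $n\Delta^{-1}$ or the additional logarithmic factors are necessary.

Section 2 discusses further literature and Section 3 sets up the model. Sections 4 and 5 present and analyze the method. Section 6 treats probability one guarantees, and Section 7 gives an example.

## 2 Review of Other Related Literature

The model goes back to Littlewood (1972) and Brumelle and McGill (1993). Most recent work on learning it bounds the regret over $T$ flights. Huh and Rusmevichientong (2014) obtain regret of order $\sqrt T$ with a gradient method. The framework of Agarwal et al. (2024) covers integer demands with sales data and gives regret $\tilde O(nc^{5/2}\sqrt T)$ in our normalization. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) sharpen the semi-bandit bounds in that framework. Xie et al. (2024), Qin et al. (2026) and Han et al. (2026) study related inventory problems. Regret bounds of order $\sqrt T$ do not imply that suboptimal flights ever stop.

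For the discrete newsvendor, Besbes and Muharremoglu (2013) show that regret is logarithmic under censoring and bounded when a lost sales indicator is observed. Graves and Lai (1997) and Dong and Ma (2023) identify the asymptotically optimal coefficient of $\log T$ in general models. Lattimore and Munos (2014) and Jun and Zhang (2020) obtain bounded regret when optimal play rules out all competing models, under a margin condition and for finite model classes, respectively. Section 6 builds on this principle. It gives an explicit condition for our problem that needs neither a margin nor a unique optimum.

Several of our tools are borrowed. Shrinking intervals around thresholds, and using the upper endpoints early in order to reach later stages, appear in Gatmiry et al. (2024). Our estimator is a two-step version of that of Kaplan and Meier (1958). Bounding a stopping problem by a pathwise maximum is in the spirit of Rogers (2002), and Jin et al. (2024) use martingales to obtain horizon-free sample bounds for selling one item. Summing conditional variances along a trajectory follows Azar et al. (2013). Extreme completions of a censored distribution appear in Hssaine and Sinclair (2024). Our main new step is Lemma 1, which controls the variance accumulated in states that censoring makes hard to observe.

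## 3 Problem Formulation

Classes $1,\ldots,n$ arrive in this order, where $n\ge2$. We normalize the fares so that $0<r_1\le\cdots\le r_n=1$. The demands $D_j$ are independent nonnegative integers and are drawn afresh for each flight. Without loss of generality, $D_j\le c$. If $x_j$ seats remain when class $j$ arrives and its protection level is $y_j$, then we offer $[x_j-y_j]^+$ seats. We observe only the sales $\min\{D_j,[x_j-y_j]^+\}$.

Let $v_j(x)$ be the optimal expected revenue from classes $j,\ldots,n$ with $x$ seats, with $v_{n+1}=0$. The value of keeping seat $x$ beyond class $j$ is $m_j(x)=v_{j+1}(x)-v_{j+1}(x-1)$, and we set $m_j(x)=\infty$ for $x\le0$. It is standard that $m_j$ is nonincreasing and that the optimal levels for class $j$ are the integers in $[L_j,U_j]$, where

$$L_j=\max\{x\le c: m_j(x)>r_j\},\qquad U_j=\max\{x\le c:m_j(x)\ge r_j\};$$

see Talluri and van Ryzin (2004). For $j<n$, define

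$$\mu_j(x)=\mathbb E\min\{r_{j+1},m_{j+1}(x-D_{j+1})\}.$$

Using level $L_{j+1}$ for class $j+1$ gives, for $1\le x\le c$,

$$m_j(x)=\begin{cases}m_{j+1}(x)&\text{if }x\le L_{j+1},\\ \mu_j(x)&\text{if }x>L_{j+1}.\end{cases}\tag{1}$$

Equivalently, $m_j=\max\{m_{j+1},\mu_j\}$. It follows that the vectors $L$ and $U$ are nested, meaning nonincreasing in $j$, with $L_n=U_n=0$. Backward induction also shows that $m_j(x)$ is Lipschitz in the demand probabilities and does not decrease when demands increase stochastically.

We let $\phi_j(x)=[r_j-m_j(x)]^+$. This function is nondecreasing, takes values in $[0,1]$ and vanishes exactly when $x\le U_j$. By (1), we have $\mu_j=\min\{r_{j+1},m_j\}$, so that

$$\mu_j(x)=r_{j+1}-\mathbb E\,\phi_{j+1}(x-D_{j+1}),\qquad \phi_j(x)=[r_j-\mu_j(x)]^+,\qquad \phi_n(x)=\mathbf 1(x\ge1).\tag{2}$$

The *gap* $\Delta\in(0,1]$ is the smallest nonzero value of $|m_j(x)-r_j|$ over $1\le j\le n$ and $1\le x\le c$.

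We call a flight *optimal* if it uses levels $y_j\in[L_j,U_j]$ for all $j$. This is the criterion of Kunnumkal and Topaloglu (2007), and it applies even to levels that never bind. We let $\nu_T$ be the number of flights among the first $T$ that are not optimal. A method *settles* if $\nu_\infty<\infty$.

## 4 Bracketing Method

A *bracket* is a pair of nested integer vectors $(a,b)$ with $0\le a_j\le b_j\le c$ and $a_n=b_n=0$. It is *$\eta$-accurate* if

$$a_j\le L_j\le U_j\le b_j\quad\text{and}\quad\phi_j(b_j)\le\eta\qquad\text{for all }j.$$

An *upper flight* uses the levels $b$. A *$J$-flight* uses $b_j$ for $j<J$ and $a_j$ for $j\ge J$. All of these levels are nested integers.

For $\eta\in\{1,\frac12,\frac14,\ldots\}$, let

$$\kappa_\eta=n+1/\eta,\qquad M=\lceil A\eta^{-1}\log^2\kappa_\eta\rceil,\qquad N=\kappa_\eta M,$$

where $A=10^7$. A *batch* consists of $N$ upper flights and, for each $J=2,\ldots,n$, a further $M$ $J$-flights.

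We use a batch to estimate the law of $\max\{z-D_i,a_i\}$ for $i\ge2$ and $a_{i-1}<z\le c$. Write $S$ for the sales to class $i$ on a flight, and define three sets:

- $\mathcal A_i(z)$ contains the upper flights with $x_i\ge z$.
- $\mathcal C_i(z)$ contains the $J$-flights with $J\le i$ and $x_i\ge z$.
- $\mathcal B_i(z)$ contains the flights in $\mathcal C_i(z)$ with $z-S\le b_i$.

On $\mathcal A_i(z)$, we have $\max\{z-S,b_i\}=\max\{z-D_i,b_i\}$. On $\mathcal C_i(z)$, we have $\max\{z-S,a_i\}=\max\{z-D_i,a_i\}$.

Our estimate $Q_i(z,\cdot)$ is the law of the following draw. Pick a flight uniformly from $\mathcal A_i(z)$, and return $z-S$ if this exceeds $b_i$. Otherwise, pick a flight uniformly from $\mathcal B_i(z)$ and return $\max\{z-S,a_i\}$. If a required set is empty, return $a_i$.

Starting from $\hat\phi_n=\phi_n$, we imitate (2) by setting

$$\hat\mu_j(z)=r_{j+1}-\sum_{z'}Q_{j+1}(z,z')\,\hat\phi_{j+1}(z')\quad\text{for }a_j<z\le c,$$

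$$\hat\phi_j(z)=\begin{cases}0&\text{if }z\le a_j,\\ \min\{\eta,[r_j-\hat\mu_j(z)]^+\}&\text{if }a_j<z\le b_j,\\ [r_j-\hat\mu_j(z)]^+&\text{if }z>b_j.\end{cases}\tag{3}$$

By backward induction, $\hat\phi_j\in[0,r_j]$ and $\hat\mu_j\in[0,1]$.

**Algorithm 1**

**Step 1.** Fix $\delta\in(0,1)$. Set $a=0$, $b=(c,\ldots,c,0)$ and $\ell=1$.

**Step 2.** Let $\eta=2^{1-\ell}$. Run $B$ batches, where $B$ is the smallest odd integer that is at least $8\log(2nc\ell^2/\delta)$. For $a_j<x\le b_j$, let $\mu^{\rm med}_j(x)$ be the median of the $B$ estimates $\hat\mu_j(x)$.

**Step 3.** With $x$ ranging over $(a_j,b_j]$, let

$$a'_j=\max\big(\{a_j\}\cup\{x:\mu_j^{\rm med}(x)>r_j+\eta/4\}\big),$$
$$b'_j=\min\big(\{b_j\}\cup\{x-1:\mu_j^{\rm med}(x)<r_j-\eta/4\}\big).$$

Replace $a_j$ by $\max_{i\ge j}a'_i$ and $b_j$ by $\min_{i\le j}b'_i$. If the result is not a bracket, keep the old one.

**Step 4.** Advance $\ell$ by one and return to Step 2.

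The algorithm needs no stopping rule. Once $(a,b)=(L,U)$, every flight in a batch is optimal, so it never has to decide whether an apparent tie is exact.

## 5 Convergence Proof

Section 5.1 bounds the error of one batch, and Section 5.2 derives the main result.

### 5.1 Preliminaries

Fix an $\eta$-accurate bracket, a class $j<n$ and a seat $x\in(a_j,b_j]$. Consider the walk $W_j=x$, $W_i=W_{i-1}-D_i$. For $i>j$ and $t\in(0,1]$, define

$$H_i(z)=\mathbb P\{W_{i-1}\ge z\},\qquad R_i=H_i(W_{i-1}),\qquad \sigma_i^2(z;t)=\operatorname{Var}\big(\min\{\phi_i(z-D_i),t\}\big).$$

We have $\mathbb P\{R_i\le g\}\le g$. When $R_i$ is small, the walk is in a high state, for which few flights may supply data. The first lemma shows that such states carry little variance in total, however many classes there are.

**Lemma 1** *For $t,\lambda\in(0,1]$, we have*

$$\sum_{i>j}\mathbb E\big\{\sigma_i^2(W_{i-1};t)\min\{1,\lambda/R_i\}\big\}\le2t\lambda\log(e/\lambda),\qquad \mathbb E\min\{1,\lambda/R_i\}\le\lambda\log(e/\lambda).$$

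**Proof** Let $Z_i=\phi_i(W_i)$. By (2) and $r_{i-1}\le r_i$, we have $\mathbb E\{Z_i\mid W_{i-1}\}\ge Z_{i-1}$. The function $f(u)=\int_0^u2\min\{w,t\}\,dw$ is nondecreasing and is at most $2t$ on $[0,1]$. Integrating $f'(w)-f'(u)$ from $u$ to $u'$ gives

$$f(u')\ge f(u)+f'(u)(u'-u)+\big(\min\{u',t\}-\min\{u,t\}\big)^2.$$

Taking $u'=Z_i$ and $u=\mathbb E\{Z_i\mid W_{i-1}\}$, we obtain

$$\mathbb E\{f(Z_i)\mid W_{i-1}\}\ge f(Z_{i-1})+\sigma_i^2(W_{i-1};t).\tag{4}$$

Fix $g\in(0,1]$. Let $\Psi_i$ be the maximum of $\mathbb E\{\omega f(Z_i)\}$ over random variables $\omega\in[0,1]$ with $\mathbb E\omega\le g$. Then $0\le\Psi_i\le2tg$.

Since $f(Z_{i-1})$ is a nondecreasing function of $W_{i-1}$, the maximum $\Psi_{i-1}$ is attained by placing mass $g$ on the largest values of $W_{i-1}$. This $\omega$ is a function of $W_{i-1}$ and equals one on $\{R_i\le g\}$. It is also feasible for $\Psi_i$, so (4) gives

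$$\Psi_i\ge\Psi_{i-1}+\mathbb E\{\sigma_i^2(W_{i-1};t)\mathbf 1(R_i\le g)\}.$$

Summing over $i$ yields

$$\sum_{i>j}\mathbb E\{\sigma_i^2(W_{i-1};t)\mathbf 1(R_i\le g)\}\le2tg.$$

Both claims now follow from the identity $\min\{1,\lambda/R\}=\lambda+\int_\lambda^1\mathbf 1(R\le g)\lambda g^{-2}\,dg$, which holds for $R\in(0,1]$. □

The second lemma relates the amount of data to $H_i$.

**Lemma 2** *Fix $i>j$, and fix $k\ge3$ flights that use the levels $b$ for classes $1,\ldots,j$. With probability at least $1-1/k$, for every $z$ with $H_i(z)\ge16k^{-1}\log k$, at least $kH_i(z)/4$ of these flights have $x_i\ge z$.*

**Proof** On each such flight, $x_{j+1}\ge b_j\ge x$, and hence $x_i\ge x-D_{j+1}-\cdots-D_{i-1}$. The count therefore dominates a binomial variable with parameters $k$ and $H_i(z)$.

Group the relevant $z$ according to the interval $(2^{-l-1},2^{-l}]$ that contains $H_i(z)$. There are at most $k$ groups. For the largest $z$ in a group, the Chernoff bound shows that the count is below $kH_i(z)/2$ with probability at most $e^{-kH_i(z)/8}\le k^{-2}$. Every other member of the group has a count at least as large and a value of $H_i$ at most twice as large. A union bound completes the proof. □

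We can now show that the errors in (3) do not build up across the classes.

**Lemma 3** *For one batch, we have $\mathbb E|\hat\mu_j(x)-\mu_j(x)|\le\eta/16$.*

**Proof** We first compare $Q_i$ with an unbiased estimate. We then write the error as a sum along a simulated path, and finally bound this sum.

**Part 1.** Fix $(i,z)$, drop these indices from the three sets, and let $q=\mathbb P\{z-D_i\le b_i\}$. If $\mathcal B$ is empty and $q>0$, supply the second step of the draw with one artificial observation. This observation is sampled independently from the law of $\max\{z-D_i,a_i\}$ given $z-D_i\le b_i$. Call the resulting distribution $\tilde Q_i(z,\cdot)$, and define

$$\xi_i(z)=\sum_{z'}\tilde Q_i(z,z')\phi_i(z')-\mathbb E\phi_i(z-D_i),\qquad \beta_i(z)=\sum_{z'}\big[Q_i(z,z')-\tilde Q_i(z,z')\big]\hat\phi_i(z').$$

In the rest of this part, we condition on the demands of classes $1,\ldots,i-1$ on all flights. This fixes $\mathcal A$ and $\mathcal C$, and we assume that $\mathcal A\ne\emptyset$.

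Let $\hat q$ be the fraction of $\mathcal A$ with $z-S\le b_i$. Then $\mathbb E\hat q=q$ and $\mathbb E\hat q^2\le q^2+q/|\mathcal A|$. Independently of the upper flights, $|\mathcal B|$ is binomial with parameters $|\mathcal C|$ and $q$. Given $|\mathcal B|$, the second step observations are independent and have the correct conditional law. Thus the mean of $\tilde Q_i(z,\cdot)$ is the law of $\max\{z-D_i,a_i\}$. Since $\phi_i$ vanishes up to $a_i$, we get $\mathbb E\xi_i(z)=0$.

Let $V$ be the variance of $\phi_i(z-D_i)$ given $z-D_i\le b_i$, with $V=0$ if $q=0$. The law of total variance gives

$$\mathbb E\xi_i(z)^2=\frac{\sigma_i^2(z;1)-qV}{|\mathcal A|}+V\,\mathbb E\hat q^2\;\mathbb E\frac1{\max\{|\mathcal B|,1\}}.$$

The last expectation is at most $\min\{1,2/(q|\mathcal C|)\}$. Moreover, $qV\le\sigma_i^2(z;\eta)$, because $\phi_i\le\eta$ up to $b_i$. Therefore,

$$\mathbb E\xi_i(z)^2\le\frac{\sigma_i^2(z;1)}{|\mathcal A|}+\sigma_i^2(z;\eta)\min\{1,2/|\mathcal C|\}.\tag{5}$$

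The distributions $Q_i$ and $\tilde Q_i$ differ only when $\mathcal B=\emptyset$, and then only in how they place mass $\hat q$ within $[a_i,b_i]$. On this interval, $0\le\hat\phi_i\le\eta$. Hence

$$\mathbb E|\beta_i(z)|\le\eta\,q(1-q)^{|\mathcal C|}\le\eta\min\{1,1/|\mathcal C|\}.\tag{6}$$

**Part 2.** Let $\varepsilon_i=\mu_i-\hat\mu_i$. Since the bracket is $\eta$-accurate, the map in (3) that produces $\hat\phi_i(z)$ from $r_i-\hat\mu_i(z)$ also produces $\phi_i(z)$ from $r_i-\mu_i(z)$. This map is nondecreasing and 1-Lipschitz. Thus $\hat\phi_i(z)-\phi_i(z)=\theta_i(z)\varepsilon_i(z)$ for $z>a_i$, where $\theta_i(z)\in[0,1]$ may depend on all the data. Consequently,

$$\varepsilon_{i-1}(z)=\beta_i(z)+\xi_i(z)+\sum_{z'>a_i}\tilde Q_i(z,z')\,\theta_i(z')\,\varepsilon_i(z'),\tag{7}$$

where the sum is absent for $i=n$.

Using independent randomness, we simulate a path from $X_j=x$. Suppose that it has reached $X_{i-1}=z$. If $|\mathcal A_i(z)|<NH_i(z)/4$, we *abandon* the path. Otherwise, we take step $i$ by drawing $z'$ from $\tilde Q_i(z,\cdot)$. The path continues with $X_i=z'$ if $z'>a_i$ and $i<n$, and it ends otherwise. Let $I_i$ indicate that step $i$ is taken.

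Reveal the demands, the artificial observations and the draws one class at a time. Then $I_i$, $X_{i-1}$, $\mathcal A_i$ and $\mathcal C_i$ are known before class $i$ is revealed. By Part 1, the variables $I_i\xi_i(X_{i-1})$ are martingale differences. By Part 1 and induction, we also have

$$\mathbb P\{\text{the path reaches }X_{i-1}=z\}\le\mathbb P\{W_{i-1}=z\}.\tag{8}$$

In particular, $H_i(X_{i-1})>0$ w.p.1, so $\mathcal A_i(X_{i-1})$ is nonempty whenever step $i$ is taken.

We iterate (7) along the path, using $|\varepsilon_{i-1}|\le1$ upon abandonment. The products of the factors $\theta$ form a nonincreasing sequence in $[0,1]$. By summation by parts, the correspondingly weighted sum of the $\xi_i$ is bounded in absolute value by the largest absolute partial sum. This bound is pathwise, so the dependence of $\theta$ on the data is harmless. Doob's $L^2$ inequality then gives

$$\mathbb E|\varepsilon_j(x)|\le2\Big[\sum_{i>j}\mathbb E\{I_i\xi_i(X_{i-1})^2\}\Big]^{1/2}+\sum_{i>j}\mathbb E\{I_i|\beta_i(X_{i-1})|\}+\mathbb P\{\text{abandonment}\}.\tag{9}$$

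**Part 3.** Let $\Lambda=\log(eN)$, $h=1+\log n$ and $\gamma=\Lambda h/(\eta M)$. By Lemma 2 with $k=N$, together with (8) and $\mathbb P\{R_i\le g\}\le g$, abandonment at a given class has probability at most $(1+16\log N)/N\le16\Lambda/N$. Since $N\ge nM$, the last term in (9) is at most $16\gamma\eta$.

There are $k_i=M(i-j)\le N$ flights that are $J$-flights with $j<J\le i$. Call step $i$ *thin* if $|\mathcal C_i(X_{i-1})|<k_iH_i(X_{i-1})/4$. The same argument shows that step $i$ is taken and thin with probability at most $16\Lambda/k_i$. These probabilities sum to at most $16\Lambda h/M$.

We now apply (5), (8) and Lemma 1. For the first term in (5), we use $(t,\lambda)=(1,4/N)$. For the second term, we use $(t,\lambda)=(\eta,8/M)$ on steps that are not thin and the bound $\eta^2$ on thin steps. Since $N\ge M/\eta$, this gives

$$\sum_{i>j}\mathbb E\{I_i\xi_i(X_{i-1})^2\}\le\frac{8\Lambda}N+\frac{16\eta\Lambda}M+\frac{16\eta^2\Lambda h}M\le40\gamma\eta^2.$$

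Similarly, (6), (8) and the second claim of Lemma 1 with $\lambda=4/k_i$ give

$$\sum_{i>j}\mathbb E\{I_i|\beta_i(X_{i-1})|\}\le\frac{4\eta\Lambda h}M+\frac{16\eta\Lambda h}M\le20\gamma\eta.$$

Thus the right side of (9) is at most $\eta(2\sqrt{40\gamma}+36\gamma)$. Finally, $\kappa_\eta\ge3$, $h\le2\log\kappa_\eta$ and $N\le2A\kappa_\eta^3$. It follows that $\gamma\le2(3+\log(2eA))/A<10^{-5}$, which proves the claim. □

### 5.2 Convergence of Algorithm 1

The following proposition is our main result.

**Proposition 4** *Let $\kappa=n+1/\Delta$. There is a universal constant $C$ such that, on every instance and with probability at least $1-\delta$, Algorithm 1 holds the bracket $(L,U)$ on every flight after the first*

$$K(\delta)=C\Big(\frac1{\Delta^2}+\frac n\Delta\Big)\log^2\kappa\;\log\frac{c\kappa}\delta$$

*flights. In particular, all of these later flights are optimal.*

**Proof** The initial bracket is 1-accurate. Suppose that iteration $\ell$ starts with an $\eta$-accurate bracket. By Lemma 3 and Markov's inequality, each batch estimate errs by more than $\eta/4$ with probability at most $1/4$. By Hoeffding's inequality, each median does so with probability at most $e^{-B/8}$. Hence all medians are within $\eta/4$ of their targets, except with probability $\delta/(2\ell^2)$.

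On this event, $\mu_j^{\rm med}(x)>r_j+\eta/4$ implies $m_j(x)\ge\mu_j(x)>r_j$, so $x\le L_j$. Likewise, $\mu_j^{\rm med}(x)<r_j-\eta/4$ implies $\phi_j(x)>0$, so $x>U_j$. Since $L$ and $U$ are nested, the new vectors form a bracket that contains them.

Next, let $x$ be the new value of $b_j$. Either $x$ is at most the old $a_j$, in which case $\phi_j(x)=0$, or $\mu_j^{\rm med}(x)\ge r_j-\eta/4$, in which case $\phi_j(x)\le\eta/2$. The new bracket is therefore $\eta/2$-accurate. Since $\sum_\ell\delta/(2\ell^2)<\delta$, all iterations succeed in this way with probability at least $1-\delta$. We work on this event.

Let $\ell^*$ be the first iteration with $\eta/2<\Delta$. After it, $\phi_j(b_j)<\Delta$, which forces $\phi_j(b_j)=0$ and $b_j=U_j$. We show that $a_j=L_j$ by backward induction from $a_n=L_n=0$.

**Case 1.** If $L_j=L_{j+1}$, then $a_j\ge a_{j+1}=L_j$ by nesting.

**Case 2.** If $L_j>L_{j+1}$, then (1) gives $\mu_j(L_j)=m_j(L_j)\ge r_j+\Delta$. Unless $a_j$ already equaled $L_j$, the median at $L_j$ exceeds $r_j+\eta/4$, and Step 3 raises $a_j$ to $L_j$.

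Later brackets can only shrink and still contain $L$ and $U$, so they remain $(L,U)$.

For $\ell\le\ell^*$, we have $1/\eta\le1/\Delta$ and $\ell\le\kappa$. Such an iteration has $O(\log(c\kappa/\delta))$ batches, each with at most $2N=O(\kappa\eta^{-1}\log^2\kappa)$ flights. The values of $1/\eta$ sum to at most $2/\Delta$, which gives the stated count. □

If $L_j>L_{j+1}$, then $r_j<m_j(L_j)\le r_{j+1}$, and so $\Delta\le r_{j+1}-r_j$. When the levels $L_j$ are distinct, we therefore have $n\Delta\le2$ and $K(\delta)=\tilde O(\Delta^{-2})$. A standard two-point argument shows that this order is needed even without censoring.

**Proposition 5** *For any $n\ge2$, $c\ge1$ and $\Delta\le1/4$, there are two instances with gap $\Delta$ and the following property. If a method observes all demands, and its flight $K+1$ is optimal with probability at least $1-\delta$ on both instances, then $K\ge\log(1/(4\delta))/(16\Delta^2)$.*

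**Proof** Let $r_j=1/2$ for $j<n$, $D_1=c$, and $D_j=0$ for $1<j<n$. Let $D_n$ be Bernoulli with mean $\frac12+\Delta$ or $\frac12-\Delta$. The gap is $\Delta$, and the unique optimal level of class 1 is one in the first instance and zero in the second. The relative entropy per flight is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ (Lattimore and Szepesvári 2020, Theorem 14.2). It gives $2\delta\ge\frac12e^{-16K\Delta^2}$. □

## 6 Probability One Guarantees under Censored Demands

Algorithm 1 may discard the optimal levels with probability $\delta$. We now determine when this risk can be removed while still settling.

### 6.1 Completing the Demand Distributions

For thresholds $o=(o_1,\ldots,o_n)$, define the *completion* $D^o$ by setting $D_j^o=D_j$ if $D_j<o_j$ and $D_j^o=c$ otherwise. We mark quantities computed from $D^o$ with the superscript $o$. Offers of at most $o_j$ seats cannot distinguish $D_j^o$ from $D_j$. Since $D^o\ge D$, we have $L^o\ge L$ and $U^o\ge U$.

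For nested levels $y$, let

$$t_1(y)=c,\qquad t_{j+1}(y)=\max\{y_j,\,t_j(y)-\underline d_j\},$$

where $\underline d_j$ is the smallest possible value of $D_j$. Then $t_j(y)$ is the largest value that $x_j$ takes with positive probability under $y$. On an optimal flight, $x_j\le t_j(U)$, so class $j$ is offered at most $o_j^*=t_j(U)-L_j$ seats.

We call an instance **self-certifying** if $L^{o^*}=L$. In words, the smallest optimal levels stay unchanged when all demand that optimal flights cannot see is made as large as possible. Checking this condition requires solving two dynamic programs.

**Lemma 6** *Let $y$ be nested and $s\in\{0,1\}$. Suppose that $o_j\ge t_j(y)-y_j+s$ and $y_j\le U_j^o$ for all $j$. Then $y\le U$. If, in addition, $L^o\ne L$, then the largest $j$ with $L_j^o>L_j$ satisfies $t_{j+1}(y)+s\le L_j$.*

**Proof** Write $t_j=t_j(y)$. We show by backward induction that $\phi^o_j(x)=\phi_j(x)$ for $x\le\min\{c,t_{j+1}+s\}$. This is clear for $j=n$. If it holds for $j$, then $\phi_j(y_j)=\phi_j^o(y_j)=0$, so $y_j\le U_j$.

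Now take $x\le\min\{c,t_j+s\}$. If $D_j<o_j$, then $x-D_j^o=x-D_j\le\min\{c,t_{j+1}+s\}$. If $D_j\ge o_j$, then $x-D_j$ and $x-D^o_j$ are both at most $y_j$. In either case, $\phi_j^o(x-D_j^o)=\phi_j(x-D_j)$. By (2), we get $\mu^o_{j-1}(x)=\mu_{j-1}(x)$ and $\phi^o_{j-1}(x)=\phi_{j-1}(x)$, which completes the induction.

For the last claim, note that $j<n$ and let $x=L_j+1\le c$. We have $x>L_{j+1}=L_{j+1}^o$. If $x\le t_{j+1}+s$, then (1) gives $m_j^o(x)=\mu_j^o(x)=\mu_j(x)=m_j(x)\le r_j$. This contradicts $L_j^o>L_j$. □

Taking $y=U$, $o=o^*$ and $s=0$, we see that an instance is self-certifying whenever $t_{j+1}(U)>L_j$ for all $j<n$ with $L_j<c$. This holds, for example, if every demand can be zero.

### 6.2 A Negative Result

On any other instance, a method that settles must risk permanent failure elsewhere.

**Proposition 7** *Suppose that $D$ is not self-certifying. There are demands $D^*$ and a constant $g>0$ such that the following statements hold for every method that observes only sales.*

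*(a) If the method settles with positive probability under $D$, then with positive probability under $D^*$, all but finitely many of its policies fall short of the optimal expected revenue by at least $g$.*

*(b) If its expected revenue shortfall over $T$ flights under $D^*$ is $O(T^\alpha)$ for some $\alpha<1$, then $\liminf_T\mathbb E\nu_T/\log T>0$ under $D$.*

**Proof** By Lemma 6, some $j$ satisfies $t_{j+1}(U)\le L_j<L_j^{o^*}$. Independently for each class and flight, let $D_i^*$ equal $D_i$ with probability $\lambda$ and $D_i^{o^*}$ otherwise. Let $m^*$ denote the resulting marginal values. By continuity, we can fix $\lambda>0$ so that $g=m_j^*(L_j+1)-r_j>0$.

Consider a flight that is optimal for $D$. It produces the same sales under $D$ and $D^*$. Since $x_{j+1}\le L_j<c$, it always sells seat $L_j+1$ to some class $i\le j$. We have $m_i^*(L_j+1)-r_i\ge g$, so this decision is at least $g$ worse than the best decision in the optimality equation for $D^*$. The expected shortfall of a policy is the expected sum of such losses. Hence this flight has shortfall at least $g$ under $D^*$.

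Run the method under $D$ and $D^*$ with the same internal randomness. In both runs, let $\nu_T$ count the flights that are not optimal for $D$. The runs coincide as long as all $n$ coins select $D_i$ on each such flight. The coins are independent of the run under $D$. Therefore, for every $k$ and every $T\le\infty$,

$$\mathbb P^*\{\nu_T\le k\}\ge\lambda^{nk}\,\mathbb P\{\nu_T\le k\}.$$

Taking $T=\infty$ proves (a). For (b), take $k=\lfloor2\mathbb E\nu_T\rfloor$. By Markov's inequality, the expected shortfall under $D^*$ is at least $g(T-k)\lambda^{nk}/2$. This is $T^{1-o(1)}$ along any subsequence on which $\mathbb E\nu_T=o(\log T)$. □

### 6.3 Restarting When Necessary

Our second method reruns Algorithm 1 only when the current bracket fails a test based on the completion. Let $T_p=2^{2^p}$.

**Algorithm 2** In phase $p=1,2,\ldots$, carry out the following steps.

**Step 1.** If $p=1$ or the previous test failed, run Algorithm 1 afresh for $T_p$ flights with $\delta=T_p^{-3}$, and adopt its current bracket $(a,b)$. Otherwise, keep the previous bracket.

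**Step 2.** For each $J=1,\ldots,n$, run $T_p$ $J$-flights.

**Step 3.** For each $j$, take those $j$-flights of Step 2 on which the offer to class $j$ was largest. Form the empirical distribution of their sales to class $j$, recording each sellout as $c$. Compute marginal values $\tilde m$ from these distributions. The test passes if, for all $j$,

$$\tilde m_j(b_j)\ge r_j-T_p^{-1/4}\qquad\text{and, when }a_j<c,\qquad\tilde m_j(a_j+1)\le r_j+T_p^{-1/4}.$$

**Proposition 8** *Algorithm 2 has the following properties.*

*(a) On every instance, w.p.1, the bracket in Step 2 satisfies $L\le a\le b\le U$ in all but finitely many phases. Moreover, for a universal constant $C'$,*

$$\limsup_{T\to\infty}\frac{\mathbb E\nu_T}{\log T}\le C'\Big(\frac1{\Delta^2}+\frac n\Delta\Big)\log^2\kappa.$$

*(b) On every self-certifying instance, the index of the last flight that is not optimal has finite expectation. In particular, the method settles w.p.1.*

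**Proof** In this proof, the constants in $O(\cdot)$ may depend on the instance.

**Part 1.** For a bracket $(a,b)$, let $o_j=t_j(b)-a_j$. Call the bracket *sound* if $L^o\le a\le b\le U^o$. A sound bracket satisfies $L\le a\le b\le U$, by $L\le L^o$ and Lemma 6 with $y=b$ and $s=0$. On a self-certifying instance, $(L,U)$ is sound.

On each $j$-flight, the largest possible offer $o_j$ occurs with a fixed positive probability, independently of $D_j$. By Hoeffding's inequality, outside an event of probability $O(T_p^{-6})$, the distributions in Step 3 are within $T_p^{-1/3}$ of those of $D^o$. In that case, $\tilde m=m^o+O(T_p^{-1/3})$.

Soundness means that the inequalities in Step 3 hold for $m^o$ with zero tolerance. There are finitely many brackets, so the violations of unsound brackets are bounded away from zero. For large $p$ and outside the exceptional event, the test therefore passes exactly when the bracket is sound. Letting $E_p$ be the event that the test in phase $p$ gives the wrong answer, we have $\mathbb P(E_p)=O(T_p^{-6})$.

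**Part 2.** Take $p$ large enough that $K(T_p^{-3})<T_p$. Let $F_p$ be the event that Algorithm 1 is run in phase $p$ and violates the conclusion of Proposition 4. Then $\mathbb P(F_p)\le T_p^{-3}$.

Outside $F_p\cup E_{p-1}$, the bracket in Step 2 is either $(L,U)$ or sound, and at most $K(T_p^{-3})$ flights of the phase are not optimal. We have $\mathbb P(F_p\cup E_{p-1})=O(T_p^{-3})$, so the Borel–Cantelli lemma proves the first claim in (a).

A phase has at most $(n+1)T_p$ flights, so the exceptional events contribute $O(1)$ to $\mathbb E\nu_T$ in total. If flight $T$ lies in phase $p\ge2$, then $T>T_{p-1}$. This gives $p=O(\log\log T)$ and $\sum_{p'\le p}\log T_{p'}\le4\log T$. Summing $K(T_{p'}^{-3})$ over these phases proves the second claim.

**Part 3.** Suppose that the instance is self-certifying, $p$ is large, and none of $E_{p-2}$, $F_{p-1}$ and $E_{p-1}$ occurs. The bracket of phase $p-1$ is then sound, whether it was inherited or newly computed. It passes the test, so phase $p$ keeps it and has only optimal flights.

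Thus phase $p$ contains a flight that is not optimal with probability $O(T_p^{-3/2})$. This phase ends by flight $O(T_p)$, and $\sum_pT_p^{-1/2}<\infty$. This proves (b). □

### 6.4 Observing the First Rejected Customer

Kunnumkal and Topaloglu (2007) assume that $\min\{D_j,u+1\}$ is observed when $u$ seats are offered. With this information, we can modify Step 3 to record the demand itself if it is at most the offer, and $c$ otherwise.

**Corollary 9** *With this modification, Proposition 8(b) holds on every instance.*

**Proof** The proof of Proposition 8 applies with $o_j=t_j(b)-a_j+1$, provided that $(L,U)$ is sound. If it were not, then $L^o\ne L$. Lemma 6 with $y=U$ and $s=1$ would give $t_{j+1}(U)+1\le L_j$ for some $j$. This is impossible, because $t_{j+1}(U)\ge U_j\ge L_j$. □

## 7 Numerical Example

An instance can be self-certifying even when a class sells out on every optimal flight. Take $n=c=3$, with unnormalized fares $r_2=9$, $r_3=12$ and $2<r_1<5$. Let $D_1=3$, let $D_2$ be uniform on $\{0,1,2\}$, and let $D_3$ be uniform on $\{0,1\}$.

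For seats $1,2,3$, we have $m_2=(6,0,0)$ and $m_1=(8,5,2)$. Thus $L=U=(2,0,0)$ and $o^*=(1,2,2)$. The completion makes $D_2$ uniform on $\{0,1,3\}$ and leaves $D_3$ unchanged, which raises $m_1(3)$ from 2 to 3.

The instance is therefore self-certifying exactly when $r_1\ge3$. In this range, including the boundary, Algorithm 2 settles w.p.1. For $2<r_1<3$, Proposition 7 shows that logarithmically many suboptimal flights are unavoidable for any method with expected shortfall $O(T^\alpha)$, $\alpha<1$, on all instances. Algorithm 1 settles with probability at least $1-\delta$ in both ranges.

## 8 Conclusions

Sales data are enough to reach exactly optimal protection levels with any prescribed confidence. When the optimal levels are distinct, the required number of flights is within logarithmic factors of the worst-case requirement under full demand information. Censoring matters more when no probability of failure is tolerated. Settling is then possible precisely when completing the unobservable demand leaves the smallest optimal levels unchanged. It remains open whether the term $n\Delta^{-1}$ can be removed, and whether a recursion that stores only the $n$ current levels can achieve the same rate.
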